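# DIVERGENT AND CHAOTIC PRIMAL–DUAL TRAJECTORIES IN SEMIDEFINITE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper is concerned with the integral curves of the primal–dual search direction for semidefinite programming (SDP) analyzed by Monteiro [*SIAM J. Optim.*, 7 (1997), pp. 663–678], taken with centrality parameter zero. In linear programming these curves are algebraic and converge. In SDP their accumulation points are known to be optimal, and we show that there can be many of them. On a problem of order five, almost every block-diagonal starting point gives a trajectory with neither a primal nor a dual limit, and the same holds for the Nesterov–Todd direction. Every primal–dual strictly feasible problem without a strictly complementary solution acquires divergent trajectories when its matrix inequality is listed twice. On an explicit family of problems of this kind, the dual trajectories simulate, to any accuracy, every diffeomorphism of a torus that is isotopic to the identity. In particular, they can be chaotic arbitrarily close to the central path. Under strict complementarity we find a monotone quantity that excludes such behavior, but we show that a trajectory can still diverge, by winding through an angle of order $\log\log(1/\mu)$, where $\mu$ is the normalized duality gap.

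**Key words.** semidefinite programming, interior-point methods, HKM direction, off-central paths, strict complementarity, chaos

**AMS subject classifications.** 90C22, 90C51, 37N40

## 1. Introduction

This paper examines where the HKM search direction leads when it is followed continuously. The direction is due to Helmberg et al. [8], Kojima, Shindoh, and Hara [9], and Monteiro [12]. With centrality parameter zero, its definition in [9] reads

$$X(\Delta S+W)+\Delta X S=-XS,$$

where $W$ is an auxiliary skew-symmetric matrix. Lemma 2.1 of [12] eliminates $W$, which then plays no role in the algorithms. However, $W$ moves the normalized product $XS/\mu$, at the rate $-XW/\mu$. We ask what this motion adds up to as $\mu\to0$.

In linear programming $W=0$, so the trajectories are weighted central paths, and they converge; see Megiddo [10] and Adler and Monteiro [1]. Paths for SDP that are defined by algebraic equations behave similarly. Halická, de Klerk, and Roos [7] prove convergence of the central path, and Mohammad-Nezhad, Sampourmahani, and Terlaky [11] treat the paths on which $(XS+SX)/\mu$ is a fixed positive definite matrix. The divergent central paths of Bolte and Pauwels [4] come from specially constructed smooth functions that are not semialgebraic.

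The closest earlier work is that of Sim and Zhao [16, 17], who call the HKM trajectories *off-central paths*. They prove that these curves are analytic for $\mu>0$, that their accumulation points are optimal, and that they need not be analytic in $\sqrt\mu$ at zero. Sim [15] studies the Nesterov–Todd (NT) analogue. Muramatsu and Vanderbei [13] exhibit a different failure, namely convergence to a nonoptimal point, for discrete affine-scaling steps and for trajectories of the Alizadeh–Haeberly–Overton direction. We know of no work deciding whether HKM or NT trajectories must have a limit.

We show that they need not, and that the effect of $W$ depends sharply on strict complementarity. Without it, the motion can persist at a constant rate in the time $t=\log(1/\mu)$, and it can approximate arbitrary dynamics on a torus, in the sense of Theorem 4.1. With it, the velocity of every HKM trajectory is square integrable in $t$, although a limit may still fail to exist.

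Section 2 interprets the direction as a parallel transport. Section 3 gives the example of order five and a characterization of strict complementarity. Section 4 proves the simulation theorem, and section 5 treats strictly complementary problems.

### 1.1. Notation and terminology

We write $A\bullet B=\operatorname{Tr}A^TB$ and $\operatorname{Sym}(A)=(A+A^T)/2$. For symmetric $A$ and $B$, we put $A\circ B=\operatorname{Sym}(AB)$. The Frobenius norm is $\|\cdot\|_F$, and $\oplus$ denotes a block-diagonal sum. A dot denotes $d/dt$. A bounded curve *diverges* if it has no limit as $t\to\infty$. Finally, $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$.

## 2. The trajectories and some technical results

In this section we define the trajectories and collect the tools used to construct them. Consider the pair of problems in symmetric $n\times n$ matrices

$$\min\{C\bullet X: A_i\bullet X=b_i\ \forall i,\ X\succeq0\},\qquad \max\Big\{b^Ty:\sum_i y_iA_i+S=C,\ S\succeq0\Big\}.\tag{1}$$

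We suppress $y$ and put $L=\{V: A_i\bullet V=0\ \forall i\}$. The set $F^0$ of feasible pairs with $X,S\succ0$ is assumed nonempty throughout. Problem (1) is *strictly complementary* if some optimal pair has $X^*+S^*\succ0$. With $\mu=X\bullet S/n$, let

$$\mathcal N_F(\gamma)=\{(X,S)\in F^0:\|X^{1/2}SX^{1/2}-\mu I\|_F\le\gamma\mu\}.$$

Set the centrality parameter to zero in equation (3) of [12], and multiply by $X^{-1/2}$ on both sides. The integral curves of the direction, which we call *trajectories*, are then the curves in $F^0$ that satisfy

$$\dot S+S+\operatorname{Sym}(X^{-1}\dot XS)=0.\tag{2}$$

Feasibility gives $\dot X\in L$ and $\dot S\in L^\perp$. With $M=XS$, equation (2) is the case $Q=X^{-1}$ of

$$\operatorname{Sym}\big(Q(\dot M+M)\big)=0.\tag{3}$$

The choice $Q=S$ gives the second direction of [12], which is the first with primal and dual exchanged. The positive definite solution of $QXQ=S$ gives the NT direction. In all three cases $QM$ is symmetric and the direction is uniquely determined [19]. Unless stated otherwise, $Q=X^{-1}$.

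The first lemma is essentially known; compare [15, 16].

**LEMMA 2.1.** *For each of the three choices of $Q$, every trajectory exists for all $t\ge0$ and is bounded. Moreover, $\mu(t)=\mu(0)e^{-t}$, and the eigenvalues of $XS/\mu$ are constant.*

*Proof.* The matrix $Q^{1/2}MQ^{-1/2}$ is symmetric, and $Q^{1/2}(\dot M+M)Q^{-1/2}$ is skew-symmetric. Hence $\operatorname{Tr}M^{k-1}(\dot M+M)=0$, so $\operatorname{Tr}(e^tM)^k$ is constant for every $k\ge1$. The feasible pairs with $X\bullet S\le c$ form a compact set. Those that also satisfy $\det XS\ge c'>0$ form a compact subset of $F^0$. The remaining claims follow. □

For a given curve $X(t)\succ0$, equation (2) is linear in $S$. We say that a symmetric curve $Y$ is *transported along $X$* if it satisfies (2) in place of $S$.

**LEMMA 2.2.** *Let $X=GG^T$, $B=G^{-1}\dot G$, and $\Omega=(B-B^T)/2$, and let $\mu$ be a positive multiple of $e^{-t}$. Then $Y=\mu G^{-T}ZG^{-1}$ is transported along $X$ if and only if*

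$$\dot Z=Z\Omega-\Omega Z.\tag{4}$$

*Proof.* We have $G^T(\dot Y+Y)G=\mu(\dot Z-B^TZ-ZB)$ and $G^TX^{-1}\dot XYG=\mu(B+B^T)Z$. Substitution in (2) gives (4). □

Thus $Y/\mu$ undergoes parallel transport in the Riemannian metric of the barrier $-\log\det X$, which is studied in [14]. In particular, $Z$ has constant eigenvalues.

A trajectory can diverge only if the optimal solution is not unique. A simple source of nonuniqueness is a repeated constraint. The *double* of (1) is the problem with cost $C\oplus C$ whose primal feasible matrices are $X\oplus X$, with $X$ feasible for (1). A matrix $S_1\oplus S_2\succeq0$ is dual feasible for the double exactly when $(S_1+S_2)/2$ is dual feasible for (1).

**LEMMA 2.3.** *Let $(X,S)$ be a trajectory of (1), and let $Y$ be transported along $X$ with $S(0)\pm Y(0)\succ0$. Then $\big(X\oplus X,\ (S+Y)\oplus(S-Y)\big)$ is a trajectory of the double.*

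*Proof.* Equation (2) holds by linearity, and $S\pm Y$ stay positive definite by Lemma 2.2. □

We shall also use Hermitian blocks. They become real blocks when each complex entry is replaced by its usual real $2\times2$ matrix, and this replacement preserves (2) and (4).

**LEMMA 2.4.** *Let*

$$G=\begin{pmatrix}1&0\\x&y\end{pmatrix},\qquad X=GG^*=\begin{pmatrix}1&\bar x\\x&|x|^2+y^2\end{pmatrix},\qquad Z=\begin{pmatrix}\lambda-\zeta&\bar\eta\\\eta&\lambda+\zeta\end{pmatrix},$$

*where $x,\eta$ are complex, $\zeta$ is real, $y>0$, and $\lambda$ is a real constant. Then $Y=\mu G^{-*}ZG^{-1}$ is transported along $X$ if and only if*

$$\dot\zeta=-\operatorname{Re}(\bar\eta\dot x)/y,\qquad \dot\eta=\zeta\dot x/y.\tag{5}$$

*Its entries satisfy $Y_{22}=\mu(\lambda+\zeta)/y^2$ and $Y_{21}=\mu\eta/y-xY_{22}$. If $x$ is real, then $(\zeta,\eta)=\varepsilon(\cos\theta,\sin\theta)$ solves (5) whenever $\varepsilon$ is constant and $\dot\theta=\dot x/y$.*

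*Proof.* Here $\Omega=\frac1{2y}\begin{pmatrix}0&-\dot{\bar x}\\\dot x&0\end{pmatrix}$, so (4) becomes (5). The rest is direct computation. □

## 3. Divergence without strict complementarity

We begin with a problem on which divergence is the typical behavior:

$$\min\ b\quad\text{subject to}\quad X=\begin{pmatrix}a&u\\u&b\end{pmatrix}\oplus\operatorname{diag}(u,\,1-a,\,b)\succeq0.\tag{6}$$

Its block-diagonal dual feasible matrices are

$$S=\begin{pmatrix}p&-q\\-q&r\end{pmatrix}\oplus\operatorname{diag}(2q,\,p,\,1-r)\succeq0,$$

and $X\bullet S=p+b$. Let $\lambda_1,\lambda_2$ be the eigenvalues of the leading $2\times2$ block of $XS/\mu$.

**THEOREM 3.1.** *Take any of the three choices of $Q$ in (3), and any block-diagonal interior starting point for (6) with $\lambda_1\ne\lambda_2$. Then both $X(t)$ and $S(t)$ diverge.*

**COROLLARY 3.2.** *For each such starting point there is $c>0$ with the following property. Run the generic primal–dual algorithm of [12] with centrality parameters zero and positive step sizes satisfying $\sum\alpha_k=\infty$ and $\sum\alpha_k^2\le c$. Then the iterates stay in $F^0$ and the gap tends to zero, but neither $X^k$ nor $S^k$ converges.*

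The next result shows that a persistent rotation is present in every problem that is not strictly complementary.

**THEOREM 3.3.** *Let $(X,S)$ be the central path of (1), with $XS=\mu I$ and $\mu=e^{-t}$. The eigenvalues of $X$ have exact orders $\mu^{\beta_1},\dots,\mu^{\beta_n}$ with $\beta_i\in[0,1]$. There are a matrix $\Xi$ and a skew-symmetric matrix $\Omega_\infty$ with*

$$\|\Omega_\infty\|_F^2=\frac14\sum_{i=1}^n\beta_i(1-\beta_i)\tag{7}$$

*such that every curve transported along $X$ has the form*

$$Y(t)=\Xi^Te^{-t\Omega_\infty}Z_0\,e^{t\Omega_\infty}\Xi+o(1).\tag{8}$$

*All these curves converge if and only if (1) is strictly complementary. If it is not, then its double has divergent dual trajectories in $\mathcal N_F(\gamma)$ for every $\gamma>0$.*

We first prepare the proof of Theorem 3.1. A trajectory of (6) that starts block diagonal remains so, by uniqueness and invariance under conjugation by blockwise sign matrices. For $\tau>0$ put

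$$T_\tau(a,u,b,p,q,r)=(a,\tau u,\tau^2b,\tau^2p,\tau q,r).$$

This is the map $(X,S)\mapsto(DXD,\tau^2D^{-1}SD^{-1})$ with $D=\operatorname{diag}(1,\tau,\tau^{1/2},1,\tau)$. It sends $Q$ to a multiple of $D^{-1}QD^{-1}$, and hence sends trajectories to trajectories. Therefore the rescaled curve $z=T_{\mu^{-1/2}}(X,S)$ solves an autonomous equation $\dot z=\mathcal F(z)$ on the set $\Sigma$ of block-diagonal interior pairs with $\mu=1$.

On $\Sigma$ define $\lambda_3=2uq$, $\lambda_4=(1-a)p$, and $\lambda_5=b(1-r)$. By Lemma 2.1, the smooth map $\mathcal I=(\lambda_1+\lambda_2,\lambda_1\lambda_2,\lambda_3,\lambda_4,\lambda_5)$ is conserved by $\mathcal F$.

**LEMMA 3.4.** (a) *Only finitely many points of $\Sigma$ have given values of $\mathcal I$ and $a$, or of $\mathcal I$ and $r$.*

(b) *If $\mathcal F(z)=0$, then $\lambda_1=\lambda_2$.*

*Proof.* Since $p+b=5$, either $a$ or $r$ determines all of $a,p,b,r$ through $\lambda_4$ and $\lambda_5$. Also $q=\lambda_3/(2u)$, so the determinant of the leading block gives

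$$(ab-u^2)(4pru^2-\lambda_3^2)=4\lambda_1\lambda_2u^2.$$

This is a quartic equation in $u$, and (a) follows.

If $\mathcal F(z)=0$, then the trajectory through $z$ is $T_{e^{-t/2}}z$. Restrict all matrices to the leading block. At $t=0$,

$$\dot M+M=\frac12\begin{pmatrix}0&M_{12}\\-M_{21}&0\end{pmatrix},$$

so the diagonal of (3) gives $Q_{12}M_{21}=Q_{12}M_{12}=0$.

Both $X^{-1}$ and $S$ have a negative off-diagonal entry. So does the NT matrix $X^{-1/2}(X^{1/2}SX^{1/2})^{1/2}X^{-1/2}$, because the square root of a positive definite $2\times2$ matrix is a positive combination of that matrix and $I$. Hence $Q_{12}\neq0$, and $M$ is diagonal. Since $MX$ is symmetric and $u>0$, we get $M_{11}=M_{22}$. □

*Proof of Theorem 3.1.* The curve $z(t)$ stays in a compact subset of $\Sigma$, so its set of accumulation points is connected. If $a$ or $r$ converges, this set is finite by Lemma 3.4(a), and hence is a single point. That point is a zero of $\mathcal F$ with $\lambda_1\ne\lambda_2$, contrary to Lemma 3.4(b). □

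*Proof of Corollary 3.2.* Choose a small closed ball about the initial value of $\mathcal I$, so that its preimage in $\Sigma$ is compact and has $\lambda_1\neq\lambda_2$ throughout. On this preimage the rescaled iterates satisfy

$$z_{k+1}=z_k+\alpha_k\mathcal F(z_k)+O(\alpha_k^2),\qquad \mathcal I(z_{k+1})=\mathcal I(z_k)+O(\alpha_k^2).$$

For small $c$ they therefore remain there, and $\mathcal I(z_k)$ converges. Their set of accumulation points is connected because $\alpha_k\to0$. If $a_k$ or $r_k$ converged, then $z_k$ would converge, and $\sum\alpha_k=\infty$ would make the limit a zero of $\mathcal F$, contrary to Lemma 3.4(b). Finally, step $k$ multiplies the gap by $1-\alpha_k$. □

*Proof of Theorem 3.3.* The central path is semialgebraic in $\mu$, so it has a semialgebraic spectral decomposition $X=O\operatorname{diag}(x_i)O^T$. Semialgebraic functions of small $\mu>0$ have convergent Puiseux expansions [3]. Hence $\dot O\to0$ and $x_i\sim c_i\mu^{\beta_i}$ with $c_i>0$. Since $X$ and $\mu X^{-1}$ are bounded, we may order the exponents as $0\le\beta_1\le\dots\le\beta_n\le1$.

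Apply Lemma 2.2 with $G=O\operatorname{diag}(\sqrt{x_i})$. Then

$$B_{ii}\to-\beta_i/2,\qquad B_{ij}=(O^T\dot O)_{ij}\sqrt{x_j/x_i}\quad(i\ne j).$$

In particular, $B_{ij}\to0$ if $i\ne j$ and $\beta_j\ge\beta_i$. With $U=-(B+B^T)$, the relation $\dot X\bullet\dot S=0$ reads $\operatorname{Tr}U^2=\operatorname{Tr}U$. Thus $U$, and with it $B$, is bounded. Being semialgebraic in $\mu$, the matrix $B$ converges exponentially fast in $t$ to a lower triangular matrix $B_\infty$.

Let $\Omega_\infty$ be the skew-symmetric part of $B_\infty$. In the limit $|\Omega_{ij}|=|U_{ij}|/2$ for $i\neq j$, and $U_{ii}=\beta_i$. So $\operatorname{Tr}U^2=\operatorname{Tr}U$ gives (7).

Since $\Omega-\Omega_\infty$ is integrable, $e^{t\Omega_\infty}Ze^{-t\Omega_\infty}$ has a limit $Z_0$ for each solution $Z$ of (4). The map $Z\mapsto Z_0$ is a linear isometry, so every symmetric $Z_0$ occurs. Also $\sqrt\mu\,G^{-1}$ converges to a matrix $\Xi$, and (8) follows. The nonzero rows of $\Xi$ are linearly independent and are indexed by $N=\{i:\beta_i=1\}$.

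Fix an optimal pair $(X^*,S^*)$. Any feasible $X'$ and $S'$ satisfy

$$X'\bullet S'=X'\bullet S^*+X^*\bullet S'.\tag{9}$$

On the central path this gives $X^*\bullet X^{-1}\le n$ and $S^*\bullet S^{-1}\le n$, so $X+S\succeq(X^*+S^*)/n$. Strict complementarity therefore forces every $\beta_i$ into $\{0,1\}$. Then $\Omega_\infty=0$, and every $Y$ converges.

Conversely, suppose that every $Y$ converges. For every $Z_0$, the $N\times N$ block of $e^{-t\Omega_\infty}Z_0e^{t\Omega_\infty}$ is then a convergent trigonometric sum, and so is constant. Differentiating its trace shows that $\Omega_\infty$ commutes with the coordinate projection onto $N$. Hence $B_\infty=B'\oplus(-\frac12I_{|N|})$, where all eigenvalues of $B'$ exceed $-\frac12$.

The bounded semialgebraic function $X\bullet S^*/\mu$ has a limit $h$. Apply (9) to $X(t+s)$ and $S(t)$, divide by $\mu(t)$, and let $t\to\infty$. Since $G(t)^{-1}G(t+s)\to e^{sB_\infty}$, we obtain

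$$\|e^{sB_\infty}\|_F^2=he^{-s}+n-h\qquad(s\in\mathbb R).$$

The derivative at $s=0$ gives $h=\sum\beta_i$. Multiplying by $e^s$ and letting $s\to-\infty$ gives $h=|N|$. Thus $\beta_i=0$ outside $N$, and the limit of the central path is strictly complementary.

The last assertion follows from Lemma 2.3, applied to a small multiple of a divergent $Y$. □

## 4. Simulation of dynamics on a torus

In this section we show that the limiting motion can be far more complicated than a rotation. For integers $d\ge1$ and $R>J\ge1$, let $e_0,\dots,e_d$ be the standard basis of $\mathbb R^{d+1}$, and put $\mathcal K=\{-J,\dots,J\}^{d+1}\cup\{Re_0\}$. Consider

$$\min\sum_{k\in\mathcal K}w_k\quad\text{subject to}\quad\begin{pmatrix}1&k^Tu\\k^Tu&w_k\end{pmatrix}\succeq0\ \ (k\in\mathcal K),\qquad u_0\ge0.\tag{10}$$

This is a least squares problem with one sign constraint. It has integer data and order $n=2|\mathcal K|+1$. The dynamics to be simulated will be encoded in the starting point.

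**THEOREM 4.1.** *Let $\Phi$ be a diffeomorphism of $\mathbb T^d$ that is smoothly isotopic to the identity. Let $\mathcal U$ be a $C^r$ neighborhood of $\Phi$, with $1\le r<\infty$, and let $\gamma>0$. Then there are $J$, $R$, an analytic flow $\varphi^t$ on $\mathbb T^{d+1}$, and an analytic embedding $\iota$ of $\mathbb T^{d+1}$ in the dual optimal set of the double of (10), such that:*

(a) *the coordinate $\psi_0$ has positive derivative along the flow, and the first-return map to $\{\psi_0=0\}$ belongs to $\mathcal U$;*

(b) *for each $\psi\in\mathbb T^{d+1}$, the double has a trajectory in $\mathcal N_F(\gamma)$ with $\mu=e^{-t}$ whose dual part is $\iota(\varphi^t(\psi))+O(\sqrt\mu)$.*

Statements of this kind for other equations, such as Tao's [18], suggested this formulation.

**COROLLARY 4.2.** *For each $\gamma>0$, the flow can be chosen with $d=2$ and positive topological entropy. The resulting SDP has trajectories in $\mathcal N_F(\gamma)$ whose dual parts accumulate on infinitely many different closed curves. It also has one whose dual accumulation set is locally the product of an interval and a Cantor set.*

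*Proof.* Let $\Phi$ be a horseshoe map, produced by an isotopy inside a disc of $\mathbb T^2$. Every $C^1$-close map has an invariant Cantor set on which it is conjugate to the full shift on two symbols [6, section 5.1]. Apply (b) to the periodic points of this set and to a point with dense forward orbit in it. □

The proof of Theorem 4.1 reduces the trajectories of (10) to periodically forced gradient flows. The next lemma shows that these suffice. It uses the Lie bracket argument of geometric control theory; compare [2].

**LEMMA 4.3.** *For a real trigonometric polynomial $H(s,\chi)$ on $\mathbb T\times\mathbb T^d$, let $\Phi_H$ be the map $\chi(0)\mapsto\chi(2\pi)$ defined by $d\chi/ds=\nabla_\chi H$. Every diffeomorphism smoothly isotopic to the identity is a $C^\infty$ limit of maps $\Phi_H$.*

*Proof.* Let $\mathcal G$ be the group generated by the flows of autonomous gradient fields. Every element of $\mathcal G$ equals $\Phi_H$ for a smooth $H=\sum_j\rho_j(s)H_j(\chi)$, where the $\rho_j$ are bump functions with disjoint supports. Truncating the Fourier series of $H$, we see that it suffices to approximate by elements of $\mathcal G$.

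Let $\mathfrak g$ be the set of smooth fields whose flows lie in the $C^\infty$ closure of $\mathcal G$. It is closed. It is also a Lie algebra, by the product formulas for the flow of a sum and of a bracket. These formulas converge with all derivatives, as one sees by applying them to the induced flows on jets.

The complexification of $\mathfrak g$ contains $V_k=k\,e^{ik^T\chi}$ for all $k\in\mathbb Z^d$, and

$$[V_k,V_l]=i\,(k^Tl)\,(l-k)\,e^{i(k+l)^T\chi}.$$

Given $p\in\mathbb Z^d$, take $l=qe_j$ and $k=p-qe_j$ for $j=1,\dots,d$, with $q$ a large integer. Then $k^Tl\ne0$, and the vectors $l-k=2qe_j-p$ span $\mathbb R^d$. So $\mathfrak g$ contains all trigonometric polynomial fields, and hence all smooth fields.

Finally, the endpoint of an isotopy is a limit of products of flows, obtained by freezing its generating field on short time intervals. □

*Proof of Theorem 4.1.* We may assume that $\mathcal U$ is open. By Lemma 4.3, choose $J$ and

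$$H(\psi)=\sum_{k\in\{-J,\dots,J\}^{d+1}}h_k\cos(k^T\psi-c_k)$$

with $\Phi_H\in\mathcal U$, where $\psi_0$ plays the role of $s$. Put $h_k=c_k=0$ for $k=Re_0$. By symmetry,

$$\sum_{k\in\mathcal K}kk^T=\kappa I+R^2e_0e_0^T$$

for some $\kappa>0$. We shall let $R\to\infty$; neither $n$ nor $\kappa$ depends on $R$.

*The phases.* For small $|\varepsilon|$, define $\lambda(\varepsilon)$ near $1$ by

$$\int_0^{2\pi}\sqrt{\lambda(\varepsilon)+\varepsilon\cos\theta}\,d\theta=2\pi.$$

Let $\Theta_\varepsilon$ be the inverse of the function $\theta\mapsto\int_0^\theta\sqrt{\lambda(\varepsilon)+\varepsilon\cos\theta'}\,d\theta'$. Then $\Theta_\varepsilon(\vartheta+2\pi)=\Theta_\varepsilon(\vartheta)+2\pi$, and $\Theta_0$ is the identity. The function

$$g_\varepsilon(\vartheta)=\frac{\varepsilon\sin\Theta_\varepsilon(\vartheta)}{\sqrt{\lambda(\varepsilon)+\varepsilon\cos\Theta_\varepsilon(\vartheta)}}$$

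is $2\pi$-periodic and jointly analytic. It equals $\varepsilon\sin\vartheta+O(\varepsilon^2)$, together with all derivatives in $\vartheta$.

*The flow.* Put

$$\varepsilon_k=\frac{\kappa h_k}{\sqrt2R},\qquad \nu=n-2\sum_{k\in\mathcal K}\lambda(\varepsilon_k),\qquad E(\psi)=\sum_{k\in\mathcal K}k\,g_{\varepsilon_k}(c_k-k^T\psi).$$

Then $\nu\to1$ and $E=\kappa\nabla H/(\sqrt2R)+O(R^{-2})$. Let $v(\psi)$ be the solution with $v_0>0$ of

$$(\kappa I+R^2e_0e_0^T)v-\frac{\nu}{2v_0}e_0=E(\psi).\tag{11}$$

Explicitly,

$$v_0=\frac{E_0+\sqrt{E_0^2+2\nu(\kappa+R^2)}}{2(\kappa+R^2)},\qquad v_i=\frac{E_i}{\kappa}\quad(i\ge1).$$

Hence $\sqrt2R\,v\to(1,\partial_1H,\dots,\partial_dH)$ with all derivatives. For large $R$, define $\varphi^t$ by

$$\dot\psi=\tfrac12\big(I+Dv(\psi)\big)^{-1}v(\psi).\tag{12}$$

Multiplied by $2\sqrt2R$, this field has the same limit. Its return map therefore tends to $\Phi_H$ in $C^r$, which proves (a).

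*The trajectories.* Let $\psi(t)$ solve (12), and put $\mu=e^{-t}$ and $u=\sqrt\mu\,v(\psi)$. By (12),

$$\dot u=\sqrt\mu\,\big(Dv\,\dot\psi-v/2\big)=-\sqrt\mu\,\dot\psi.$$

Define the $k$th blocks $X^k$ and $S^k$ as the matrices $X$ and $Y$ of Lemma 2.4, with

$$\theta_k=\Theta_{\varepsilon_k}(c_k-k^T\psi),\quad(\zeta,\eta)=\varepsilon_k(\cos\theta_k,\sin\theta_k),\quad\lambda=\lambda(\varepsilon_k),\quad x=k^Tu,\quad y=\sqrt{\mu(\lambda+\zeta)}.$$

Then $\dot\theta_k=-k^T\dot\psi/\sqrt{\lambda+\zeta}=\dot x/y$, so (2) holds in this block. In the scalar block, the pair $u_0$ and $s=\nu\mu/u_0$ satisfies (2) as well.

The primal curve is feasible by construction. Dual feasibility for (10) means that

$$S^k_{22}=1\quad(k\in\mathcal K),\qquad 2\sum_kS^k_{21}\,k+se_0=0.$$

Lemma 2.4 gives $S^k_{22}=1$ and $S^k_{21}=\sqrt\mu\,g_{\varepsilon_k}(c_k-k^T\psi)-k^Tu$, so the second condition is exactly (11). All blocks are positive definite, and $X\bullet S=n\mu$ by the choice of $\nu$. We have thus constructed a trajectory of (10). The eigenvalues of $XS/\mu$ tend to $1$ as $R\to\infty$.

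*The embedding.* Fix a small $\delta>0$. Let $Y$ vanish outside the blocks $k=\pm e_i$. In those blocks, take $\lambda=0$ and

$$(\zeta,\eta)=\delta\big(\cos(\theta_k-c_k'),\ \sin(\theta_k-c_k')\big)$$

in Lemma 2.4, where $c'_{e_i}=c_{e_i}$ and $c'_{-e_i}=c_{-e_i}+\pi/2$. Then $Y$ is transported along $X$, and

$$Y^k_{22}=\frac{\delta\cos(\theta_k-c_k')}{\lambda(\varepsilon_k)+\varepsilon_k\cos\theta_k}.$$

These entries are functions of $\psi$ alone. As $R\to\infty$, they tend in $C^1$ to $\delta\cos\psi_i$ for $k=e_i$ and to $\delta\sin\psi_i$ for $k=-e_i$. For large $R$ they therefore embed $\mathbb T^{d+1}$.

For small $\delta$ and large $R$, Lemma 2.3 gives a trajectory of the double in $\mathcal N_F(\gamma)$. Its dual entries $1\pm Y^k_{22}$ depend only on $\psi(t)$, and all its other dual entries are $O(\sqrt\mu)$. Let $\iota(\psi)$ be the matrix obtained by replacing those other entries with zero. It is dual feasible and is complementary to the primal solution $u=0$, $w=0$. This proves (b). □

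## 5. Strictly complementary problems

Strict complementarity rules out the persistent motion of the last two sections.

**THEOREM 5.1.** *If (1) is strictly complementary, then every trajectory satisfies*

$$\int_0^\infty\big(\|\dot X\|_F^2+\|\dot S\|_F^2\big)\,dt<\infty.$$

*In particular, the part of the trajectory with $\mu\ge\epsilon$ has length $o\big(\sqrt{\log(1/\epsilon)}\big)$ as $\epsilon\to0$.*

No closeness to the central path is assumed here. The conclusion cannot be strengthened to convergence.

**THEOREM 5.2.** *There is a strictly complementary SDP of order $16$, with integer data, that has the following property. For every $\gamma>0$ it has a trajectory in $\mathcal N_F(\gamma)$ along which one entry of $S$ equals $1+\delta\cos\theta(t)+o(1)$, where $\theta$ is continuous, $\theta=c\log\log(1/\mu)+O(1)$, and $c,\delta>0$.*

We begin with the proof of Theorem 5.1. After an orthogonal change of basis, a strictly complementary pair has the form $X^*=X_1^*\oplus0$ and $S^*=0\oplus S_2^*$, with $X_1^*,S_2^*\succ0$. Put

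$$\Pi=0\oplus I,\qquad D=I\oplus\sqrt\mu\,I,\qquad\bar X=D^{-1}XD^{-1},\qquad\bar S=DSD/\mu.$$

By (9), $X_{22}$ and $S_{11}$ are $O(\mu)$, so $\bar X$ and $\bar S$ are bounded. Their inverses are bounded too, since $\det\bar X\det\bar S$ is constant. Let

$$G=D\bar X^{1/2},\qquad\Lambda=G^TSG/\mu,\qquad L_t=G^{-1}LG^{-T},\qquad P=G^{-1}\Pi G=\bar X^{-1/2}\Pi\bar X^{1/2}.$$

Write $P=P_s+K$, with $P_s$ symmetric and $K$ skew-symmetric, and put $V_1=\operatorname{Sym}(\Lambda(I-P))$.

**LEMMA 5.3.** *The distances from $P_s$ to $L_t$ and from $V_1$ to $L_t^\perp$ are $O(\sqrt\mu)$.*

*Proof.* Choose a basis of $\{V\in L:V_{12}=0,\ V_{22}=0\}$. Extend it to a basis of $\{V\in L:V_{22}=0\}$, and then to a basis of $L$. Apply $V\mapsto D^{-1}VD^{-1}$, and multiply the three groups of vectors by $1$, $\sqrt\mu$, and $\mu$, respectively.

The resulting basis of $D^{-1}LD^{-1}$ is within $O(\sqrt\mu)$ of a fixed linearly independent family. Each member of that family is supported on the first diagonal block, on the off-diagonal blocks, or on the second diagonal block. Its span $\bar L$ is therefore invariant under the self-adjoint map $V\mapsto\Pi\circ V$, and so is $\bar L^\perp$. The orthogonal projectors onto $\bar L$ and $D^{-1}LD^{-1}$ differ by $O(\sqrt\mu)$.

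Now $\bar X-X^*$ lies in $D^{-1}LD^{-1}$, and $\bar S-S^*$ lies in its orthogonal complement. Also $\Pi\circ X^*=(I-\Pi)\circ S^*=0$. Hence $\Pi\circ\bar X$ and $(I-\Pi)\circ\bar S$ are within $O(\sqrt\mu)$ of these two subspaces. Congruence by $\bar X^{-1/2}$ and $\bar X^{1/2}$, respectively, gives the claim. □

*Proof of Theorem 5.1.* Let $U=-G^{-1}\dot XG^{-T}\in L_t$ and $V=-G^T\dot SG/\mu\in L_t^\perp$. Equation (2) becomes

$$V+\Lambda\circ U=\Lambda.\tag{13}$$

Write $|A|^2=\operatorname{Tr}\Lambda A^TA$. Since $\Lambda$ has fixed positive eigenvalues $\lambda_i$, this norm is uniformly equivalent to $\|A\|_F$. By (13), $|U|^2=\Lambda\bullet U$, so $U$ and $V$ are bounded. Below, $\approx$ denotes equality up to $O(\sqrt\mu)$.

Consider the bounded function

$$h=\operatorname{Tr}(S\Pi X)/\mu=\Lambda\bullet P_s.$$

Differentiation and Lemma 5.3 give

$$\dot h=h-V\bullet P_s-(\Lambda-V_1)\bullet U\approx h-|U|^2.$$

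Pairing (13) with $P_s$ gives $(\Lambda\circ U)\bullet P_s\approx h$. The symmetric part of $P^2=P$ is $P_s^2+K^2=P_s$, so $|P_s|^2=h+|K|^2$. For $A=U-P_s$, we thus have $|A|^2\approx|U|^2-h+|K|^2$. Consequently,

$$\dot h\approx|K|^2-|A|^2.\tag{14}$$

With $A'=V-V_1$, equation (13) reads

$$A'+\Lambda\circ A=\tfrac12(\Lambda K-K\Lambda),\tag{15}$$

and $A\bullet A'\approx0$ by Lemma 5.3. Pair (15) with $A$ and work in an eigenbasis of $\Lambda$. Then

$$|A|^2\approx\sum_{i,j}\frac{\lambda_i-\lambda_j}2K_{ij}A_{ij}\le\frac12|A|^2+\frac12\sum_{i,j}\frac{(\lambda_i-\lambda_j)^2}{2(\lambda_i+\lambda_j)}K_{ij}^2.\tag{16}$$

Since $|K|^2=\sum_{i,j}\frac12(\lambda_i+\lambda_j)K_{ij}^2$, relations (14) and (16) yield

$$\dot h\ \ge\ \sum_{i,j}\frac{2\lambda_i\lambda_j}{\lambda_i+\lambda_j}K_{ij}^2-O(\sqrt\mu).$$

Thus $h-c'\sqrt\mu$ is nondecreasing for a suitable constant $c'$. As $h$ is bounded, the same inequality shows that $K$ is square integrable. So are $A$ and $A'$, by (16) and (15).

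Finally,

$$\dot X=-GAG^T-\Pi\circ X,\qquad\dot S=-\mu G^{-T}A'G^{-1}-(I-\Pi)\circ S.$$

Here $G$ and $\sqrt\mu\,G^{-1}$ are bounded, and the last term in each formula is $O(\sqrt\mu)$. This proves the first assertion. The second follows from the Cauchy–Schwarz inequality, applied to tails of the integral. □

The remaining example resembles the gradient flows along nonintegrable distributions studied in [5], for which a monotone quantity need not force convergence.

*Proof of Theorem 5.2.* Let $(a_1,a_2)=(1,2)$ and $(b_1,b_2)=(-2+i,\,1-i)$. For $u\in\mathbb R^2$ put $x_j=a_ju_1+b_ju_2$, and consider

$$\min\ w_1+w_2\quad\text{subject to}\quad\begin{pmatrix}1&\bar x_j\\x_j&w_j\end{pmatrix}\succeq0\quad(j=1,2).\tag{17}$$

The blocks $\operatorname{diag}(1,0)$ and $\operatorname{diag}(0,1)$ give a strictly complementary pair. The required SDP is the double of the real form of (17), which is strictly complementary as well.

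*Reduction to two spheres.* Fix $0<\varepsilon<1$, and let $z=(\zeta_1,\eta_1,\zeta_2,\eta_2)$ range over the product of the spheres $\zeta_j^2+|\eta_j|^2=\varepsilon^2$. Define a vector field $E_1$ by

$$\dot\zeta_j=-\frac{\operatorname{Re}(\bar\eta_ja_j)}{\sqrt{1+\zeta_j}},\qquad\dot\eta_j=\frac{\zeta_ja_j}{\sqrt{1+\zeta_j}},$$

and define $E_2$ in the same way with $b_j$ in place of $a_j$. Put

$$v_1=\frac15\sum_j\frac{\operatorname{Re}(\bar a_j\eta_j)}{\sqrt{1+\zeta_j}},\qquad v_2=\frac17\sum_j\frac{\operatorname{Re}(\bar b_j\eta_j)}{\sqrt{1+\zeta_j}},\qquad\mathcal C_{kl}=dv_k(E_l).$$

Where $I-\mathcal C$ is invertible, let $f=-\frac12(I-\mathcal C)^{-1}v$, and consider

$$\dot z=f_1E_1+f_2E_2.\tag{18}$$

Every solution of (18) gives a trajectory of (17). Indeed, put $\mu=e^{-t}$ and $u=\sqrt\mu\,v(z)$. Then $\dot u=\sqrt\mu\,(\mathcal Cf-v/2)=\sqrt\mu\,f$. Use Lemma 2.4 with $\lambda=1$ and $y_j=\sqrt{\mu(1+\zeta_j)}$. Equation (18) is then (5), and

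$$S^j_{22}=1,\qquad S^j_{21}=\frac{\sqrt\mu\,\eta_j}{\sqrt{1+\zeta_j}}-x_j.$$

The remaining dual constraints are $\operatorname{Re}\sum\bar a_jS^j_{21}=\operatorname{Re}\sum\bar b_jS^j_{21}=0$. They hold because $\sum|a_j|^2=5$, $\sum|b_j|^2=7$, and $\operatorname{Re}\sum\bar a_jb_j=0$.

*A degenerate equilibrium.* Let $z^0$ be the point $\zeta_j=0$, $\eta_j=i\varepsilon$. Use $\zeta_j$ and $\rho_j=\operatorname{Re}\eta_j$ as local coordinates. At $z^0$ we have $v=0$ and $E_1=0$, while $E_2$ has components $\dot\zeta=(-\varepsilon,\varepsilon)$ and $\dot\rho=0$. The linearization $\mathcal A$ of $E_1$ is $\dot\zeta_j=-a_j\rho_j$, $\dot\rho_j=a_j\zeta_j$. Moreover,

$$5\,dv_1=\rho_1+2\rho_2,\qquad7\,dv_2=-2\rho_1+\rho_2-\tfrac\varepsilon2(\zeta_1-\zeta_2).$$

It follows that $\mathcal C(z^0)=\operatorname{diag}(0,\varepsilon^2/7)$. So (18) is defined near $z^0$, and at $z^0$ each $df_k$ is a negative multiple of $dv_k$.

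The linearization of (18) at $z^0$ is the rank-one map $E_2\,df_2$, whose eigenvalue $df_2(E_2)$ is nonzero. By the center manifold theorem [6, section 3.2], the field (18) is tangent to a $C^4$ hypersurface $\{\phi=0\}$ through $z^0$, with $d\phi=dv_2$ at $z^0$. On this hypersurface, tangency gives $f_2=\omega f_1$, where $\omega=-d\phi(E_1)/d\phi(E_2)$ vanishes at $z^0$. Hence (18) restricts to

$$\dot z=f_1F,\qquad F=E_1+\omega E_2.$$

The field $F$ is tangent to the hypersurface and vanishes at $z^0$. Its linearization is $\mathcal A$ followed by the projection onto $\ker dv_2$ along $E_2(z^0)$. To find its three eigenvalues, let $\xi(s)$ be the vector with components

$$\zeta_j=\frac{(-1)^{j-1}s}{s^2+a_j^2},\qquad\rho_j=\frac{(-1)^{j-1}a_j}{s^2+a_j^2}.$$

Then $(s-\mathcal A)\xi(s)$ is a multiple of $E_2(z^0)$, and

$$7\,dv_2(\xi(s))=-\Big(2+\frac{\varepsilon s}2\Big)\Big(\frac1{s^2+1}+\frac1{s^2+4}\Big),\qquad5\,dv_1(\xi(s))=\frac{-3s^2}{(s^2+1)(s^2+4)}.$$

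The eigenvalues are therefore $-4/\varepsilon$ and $\pm i\sqrt{5/2}$. The form $df_1$ does not vanish on the eigenvector for $-4/\varepsilon$.

*The winding.* Thus $F$ has a one-dimensional stable manifold, and $f_1>0$ on one of its two branches near $z^0$. Parametrize that branch by the time $\theta$ of $F$. Along it, $f_1$ has exact order $e^{-4\theta/\varepsilon}$, while $\omega$ and $\zeta_j$ are $O(e^{-4\theta/\varepsilon})$. Solving $\dot\theta=f_1$ gives a solution of (18) for all $t\ge0$, with

$$\theta(t)=\frac\varepsilon4\log t+O(1).$$

In the first block of the corresponding trajectory,

$$\frac{\dot x_1}{y_1}=\frac{f_1+b_1f_2}{\sqrt{1+\zeta_1}}=\dot\theta\,\big(1+O(e^{-4\theta/\varepsilon})\big).$$

In the variable $\theta$, the linear system (5) for this block is therefore an integrable perturbation of the unit-speed rotation of the $(\zeta,\operatorname{Re}\eta)$ plane. It has a solution $(\tilde\zeta,\tilde\eta)$ of norm $\delta$ with $\tilde\zeta=\delta\cos\theta+o(1)$. Taking $\lambda=0$, we obtain a transported curve, supported on the first block, with

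$$Y_{22}=\frac{\tilde\zeta}{1+\zeta_1}=\delta\cos\theta+o(1).$$

Lemma 2.3 now gives the required trajectory. It lies in $\mathcal N_F(\gamma)$ when $\varepsilon$ and $\delta$ are small. □

## 6. Concluding remarks

The skew-symmetric term eliminated in [12] leaves the eigenvalues of $XS/\mu$ unchanged, so neighborhoods defined by those eigenvalues do not detect it. Over an infinite time it can nevertheless prevent convergence and, without strict complementarity, produce chaotic motion. By duality, our results hold for the second direction of [12] with primal and dual exchanged.

The results concern centrality parameter zero. A fixed parameter $\sigma>0$ adds $\sigma(I-Z)$ to (4) and drives the eigenvalues to one, so the examples do not apply to the two path-following algorithms of [12]. In Theorems 3.3, 4.1, and 5.2 only the dual part diverges, and the starting points are specially chosen.

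Three questions about strictly complementary problems remain open. Does almost every trajectory converge? What is the worst-case growth of the length, between $\log\log(1/\mu)$ and $\sqrt{\log(1/\mu)}$? Does Theorem 5.1 hold for the NT direction?
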